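# Finite Learning Automata with Local Feedback for Finding the Minimum Weakly Connected Dominating Set in Stochastic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of vertices is a weakly connected dominating set (WCDS) if the edges that touch it connect the whole graph. Akbari Torkestani and Meybodi stated that their first learning automata algorithm finds a WCDS of minimum expected weight with probability arbitrarily close to one. That algorithm needs a common reinforcement signal and a central table of averages, and the statement fails for it on two vertices. In this paper, the same conclusion is proved for a new algorithm that uses far less information. All vertices run one finite two-action automaton in synchronous stages, without knowing the graph or its size. A dominator observes only its own weight, and any other vertex observes only whether it is dominated. The result holds on every connected graph with $n\ge2$ vertices, for nonnegative weights that are independent and identically distributed over time and have finite positive means. We also determine the memory that such automata need. For weights in $[0,1]$, suppose that a WCDS of less than $\rho>1$ times the minimum expected weight must be found on every connected $n$-vertex graph with error probability at most $\varepsilon\le1/3$. Up to absolute constant factors, the optimal number of states per vertex is the least $m$ with $\binom{n+m-1}{n}\ge\ln(1/\varepsilon)/\ln\rho$. Our bound on the running time is exponential in $n$.

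*Keywords:* Weakly connected dominating set; stochastic graph; learning automata; finite memory; anonymous network.

## 1. Introduction

Weakly connected dominating sets are a standard way of choosing cluster-heads in a wireless ad hoc network. Dunbar et al. [1] showed that finding a smallest one is NP-hard, and Chen and Liestman [2] gave approximation algorithms for it and applied them to clustering. Akbari Torkestani and Meybodi [3] introduced the version in which the vertex weights are random and their distributions are unknown. The goal is then a WCDS of minimum expected weight (MWCDS). Their Algorithm 1 places a two-action reward-inaction automaton at each vertex. Their main theorem asserts that it is *ε-optimal*: for every $\varepsilon>0$ and all sufficiently small learning rates, it converges to the MWCDS with probability at least $1-\varepsilon$. Appendix A gives a counterexample, so a correct theorem requires a different algorithm.

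Several other methods reach a global optimum. Thathachar and Phansalkar [4] used automata with real parameters, random perturbations and a common payoff. Chen et al. [5] gave nearly sample-optimal algorithms for finding the best member of a set family, run by a central learner who knows the family. Marden, Young and Pao [6] gave a payoff-based rule whose stochastically stable states maximize total welfare in interdependent games. It assumes noiseless payoffs and stores a benchmark payoff. More recently, Kiremitci and Sayin [7] obtained finite-time guarantees over a communication network, with agents who keep payoff estimates and exchange tables that have a row for each agent.

Learning with finitely many states goes back to Tsetlin [8]. Hellman and Cover [9, 10] found the least error of one finite machine that tests two hypotheses or chooses between two arms; Ref. 11 surveys later work. Su, Zubeldia and Lynch [12] showed that a large population of bounded-memory agents can learn the best of a common list of options. In distributed computing, Gilbert and Newport [13] built unary counters from anonymous beeping nodes on a complete graph, and Czerner, Fischer and Guttenberg [14] stored multi-digit numbers in the states of an anonymous population.

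To our knowledge, no earlier theorem gives convergence to the stochastic MWCDS when the feedback is local and the memory is finite. In this paper, we prove the following for the synchronous model of Sec. 2.

1. The conclusion of the main theorem of Ref. 3 holds for identical finite automata that have no common signal, identifiers or knowledge of the graph. The number of states may grow arbitrarily slowly as the learning rate decreases (Theorem 1).
2. The distribution of the final WCDS is given by an explicit formula, up to an explicit error (Theorem 2). For weights in $[0,1]$, this gives a learning rate for each target accuracy (Theorem 3). In particular, with a rate depending on $n$, an absolute constant number of states gives ratio $1+2/n$ with probability at least $1-2^{-n}$ (Corollary 1).
3. For weights in $[0,1]$ and error at most $1/3$, the number of states is optimal up to an absolute constant factor, in the worst case over $n$-vertex graphs. This holds simultaneously for all sizes, ratios and such errors (Theorem 4). The dependence of the learning rate on the graph cannot be removed (Theorem 6).

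The proposed automata have a fixed structure and are not reward-inaction automata. The improvement concerns convergence, information and memory, and no saving in samples is claimed.

Section 2 defines the model, and Sec. 3 describes the algorithm. Convergence is proved in Sec. 4 and the lower bounds in Sec. 5. Section 6 gives concluding remarks.

## 2. Preliminaries and Definitions

This section fixes the problem and the information available to a vertex.

### 2.1. Dominating sets

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices, and $N[v]$ is the closed neighborhood of $v$. For $S\subseteq V$, let $G_S$ be the graph on $V$ formed by the edges that have an endpoint in $S$. The set $S$ is a WCDS if $G_S$ is connected. Such a set is nonempty and dominating. The family of all WCDSs is denoted by $\mathcal W$, and it contains $V$.

### 2.2. Stochastic graph

A *stochastic graph* is such a graph together with independent and identically distributed vectors $X(k)=(X_v(k))_{v\in V}$, one for each stage $k\ge1$. We assume that
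$$X_v(k)\ge0,\qquad 0<\mu_v:=E[X_v(k)]<\infty .$$
The coordinates of one vector may depend on each other in any way. Put $\mu(S)=\sum_{v\in S}\mu_v$ and $\mu^*=\min_{S\in\mathcal W}\mu(S)$. A WCDS is an MWCDS if $\mu(S)=\mu^*$. For $\rho>1$, it is *$\rho$-good* if $\mu(S)<\rho\mu^*$.

### 2.3. Learning automata

A *local automaton* has a finite set of states, an initial state, and a time-invariant randomized transition rule. Each state prescribes one of two actions, *dominator* or *dominatee*. Every vertex runs a copy of the same automaton with independent randomness, and all copies start at stage 1. At stage $k$, the next state of $v$ is drawn as a function of its present state and the following response:

- a dominator receives $X_v(k)$;
- a dominatee receives one bit, which tells it whether some neighbor is a dominator.

There is no other communication. Apart from the weights, this is the beeping model of Cornejo and Kuhn [15]. As in Ref. 9, memory is measured by the number of states, and the transition probabilities are unrestricted.

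Let $D_k$ be the set of dominators at stage $k$. Let $q(k)$ be the conditional probability, given all states at stage $k$, that $D_{k+1}$ is an MWCDS. The network *settles on* $S$ if $D_k=S$ for all large $k$.

The joint state is a finite Markov chain. It therefore almost surely enters a closed class and visits each member of that class infinitely often. Hence, almost surely, settling on an MWCDS implies that $q(k)=1$ for all large $k$.

## 3. The Proposed Algorithm

The automaton $\mathcal A(a,d)$ has two parameters, a learning rate $a\in(0,1)$ and an integer depth $d\ge2$. The rate controls how often its rare transitions occur. The network keeps a current WCDS and repeatedly compares it with a random challenger. Each comparison is a random walk whose position is stored in the multiset of the vertices' digits. The numbers
$$M=d\binom{n+d-2}{n-1}-1,\qquad K=M-1 \tag{1}$$
appear in the analysis, but no vertex knows them. They satisfy $3\le d^2-1\le M\le d^n$.

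Several ingredients are known. The rounds use the echo technique of Chang and Segall [16]. The vote is a distributed form of the Bernoulli race of Dughmi et al. [17]. The counter uses the combinatorial number system [18] in place of the unary counters of Ref. 13. The comparison is the walk of Hellman and Cover [9], used as the acceptance step of a Metropolis-type chain [19].

### 3.1. Rounds

We describe the algorithm as a program that runs in *rounds*. One vertex $o$ is the *leader*, and the others are *followers*. In a round, each vertex $v$ updates its variables and chooses a signal $z_v\in\{0,1\}$. It may use fresh private coins, a sample bit $Y_v$, and two bits about the preceding round:
$$b=\max_{u\in V}z_u,\qquad c_v=\max_{u\in N[v]}z_u .$$
The control flow depends only on $b$, so all vertices are at the same instruction. A set is stored as one membership flag per vertex. One round decides whether some vertex has a given property of its own variables.

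Rounds are implemented by actions as follows. Each vertex holds a *symbol*, which is initially "asleep". Later it is a tuple $(\ell,\varphi,b,z,y)$ with a label $\ell\in\mathbb Z_3$, a parity $\varphi\in\mathbb Z_2$, bits $b$ and $z$, and an echo $y\in\{\bot,0,1\}$. There are 73 symbols.

Time is divided into *frames* of 73 stages, one for each symbol. A vertex acts as a dominator exactly at the stage of its own symbol. By the end of the frame, it knows the set of symbols held in $N[v]$. It has also received one weight $x$, which it replaces at once by a bit $Y_v$ equal to 1 with probability $\min(ax,1)$. We write
$$\theta_v=E[\min(aX_v(1),1)]>0,\qquad \theta(S)=\sum_{v\in S}\theta_v .$$

For a vertex with label $\ell$, the neighbors with label $\ell-1$ are its *parents* and those with label $\ell+1$ are its *children*. To *enter* a round is to flip $\varphi$, execute that round's program step, store the signal $z$, and set $y=\bot$. Initially $\varphi=b=c_v=0$. At the end of each frame, a vertex applies at most one of the following rules.

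**R1.** A sleeping vertex whose neighbors are all asleep becomes a leader with probability $a$. In that case it sets $\ell=0$ and enters round 1. A sleeping vertex with an awake neighbor takes that neighbor's label plus one and enters round 1. Ties are broken by a fixed rule.

**R2.** An awake vertex with $y=\bot$ *completes* its round if all its neighbors are awake and share its parity, and no child has echo $\bot$. It stores $c_v$, and it sets $y$ to the maximum of its own signal and its children's echoes.

**R3.** A leader with $y\ne\bot$ sets $b=y$ and enters the next round. A follower with $y\ne\bot$ that has a parent of the opposite parity copies that parent's $b$ and enters the next round.

A vertex that executes the instruction *stop* transmits its new symbol for one more frame. It then moves to an absorbing state.

### 3.2. Lotteries

A *lottery* repeats a round until at least one vertex volunteers, which it does by signaling 1. Two kinds are used.

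**Draw($U$)**, for a nonempty set $U$. In each round, every member of $U$ volunteers with probability $a$. The volunteers of the last round flag themselves as drawn.

**Vote($S,T$).** In each round, every vertex picks the side $S$ or the side $T$ by a fair coin. If it belongs to the set it picked and $Y_v=1$, it volunteers with probability $a$. One further round announces whether some volunteer picked $S$. If so, $S$ wins the vote, and otherwise $T$ wins.

The program is designed for the case of one leader and one volunteer per lottery. All other cases are counted as errors in Sec. 4.

### 3.3. The counter

Each vertex holds a digit $x_v\in\{0,\dots,d-1\}$. Let $e_1\le\dots\le e_{n-1}$ be the digits of the followers in sorted order. The *value* of the counter is
$$x_o+dR,\qquad\text{where } R=\sum_{i=1}^{n-1}\binom{e_i+i-1}{i}. \tag{2}$$
A vertex has no room for a second digit. The procedures below therefore use the leader's digit as working space during a carry, when its final content is known in advance. Arithmetic is modulo $d$, so that the automaton is also defined after an error.

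**Increment.**

1. If $x_o<d-1$, add 1 to $x_o$ and return.
2. Set $x_o=0$. While no follower has digit 0, every follower subtracts 1 and the leader adds 1.
3. Flag the set $U$ of followers with digit 0, and let $u$ be the result of Draw($U$).
4. While $x_o>0$, the leader subtracts 1 and every follower outside $U\setminus\{u\}$ adds 1.
5. Add 1 to $x_u$.

**Decrement.**

1. If $x_o>0$, subtract 1 from $x_o$ and return.
2. Flag the set $Z$ of followers with digit 0. While no follower outside $Z$ has digit 0, every follower outside $Z$ subtracts 1 and the leader adds 1.
3. Draw $u$ from the followers outside $Z$ that now have digit 0.
4. The leader subtracts 1 and every follower outside $Z\cup\{u\}$ adds 1. Then, while $x_o>0$, the leader subtracts 1 and every follower adds 1.
5. Set $x_o=d-1$.

### 3.4. The main loop

Round 1 sets $S=V$. The following four steps form an *epoch*, and epochs are repeated until the program stops.

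**Step 1. Forming a challenger.** Each vertex joins a new set $T$ with probability $1/2$.

**Step 2. Testing the challenger.** Start with $F=\{o\}$. In one pass, a vertex joins $F$ if it has a neighbor in $F\cap T$, or if it lies in $T$ and has a neighbor in $F$. A pass takes a constant number of rounds, using the bits $c_v$. Repeat until a pass adds no vertex. Then $F$ is the component of $o$ in $G_T$. If $F\ne V$, go to Step 4.

**Step 3. Comparing the two sets.** Set $x_o=1$ and all other digits to 0. Repeatedly run Vote($S,T$), followed by Increment if $S$ wins and by Decrement otherwise. Finish when all digits are 0 or all digits are $d-1$. In the latter case, replace $S$ by $T$. The heavier set tends to win a vote, so a vote won by $S$ counts against it.

**Step 4. Stopping.** The leader signals 1 with probability $\sqrt a$. If it does, every vertex executes *stop* in the next round. The members of $S$ become permanent dominators, and the others become permanent dominatees.

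Apart from its digit, a vertex stores its position in the frame, its symbol, the symbols heard, the current instruction and a fixed number of flags. Thus $\mathcal A(a,d)$ is a local automaton with at most $C_0d$ states, where $C_0$ is an absolute constant.

## 4. Convergence Results

In this section, we first prove that the algorithm is ε-optimal. We then relate its parameters to the error probability.

**Theorem 1.** *Let $d(a)\ge2$ be any integer-valued function such that $d(a)\to\infty$ and $\ln d(a)/\ln(1/a)\to0$ as $a\to0$. For every stochastic graph (Sec. 2.2) and every $\varepsilon>0$, there is $a^*\in(0,1)$ such that, for all $a\in(0,a^*)$, the automaton $\mathcal A(a,d(a))$ satisfies*
$$\operatorname{Prob}\Big[\lim_{k\to\infty}q(k)=1\Big]\ge1-\varepsilon .$$

The proof is organized as follows. Lemma 1 shows that the actions implement the rounds. Lemma 2 compares the lotteries with ideal ones, and Lemma 3 verifies the counter. Lemma 4 analyzes the program with ideal lotteries. Together they give the distribution of the final set (Theorem 2), from which Theorem 1 follows.

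**Lemma 1.** *With probability at least $1-n^2a$, exactly one vertex becomes a leader. Conditionally on this event, rules R1–R3 execute the program correctly, and each round takes at most $2n$ frames. In each round after the first, given the history before that round, $Y_v$ has mean $\theta_v$ and the round's private coins are independent of its sample bits.*

*Proof.* Generate in advance the waking coins of R1 for all vertices and frames. Let $f$ be the first frame in which a coin succeeds, and let $o$ be the first successful vertex in some fixed order. A vertex at distance $j$ from $o$ is awake, or has an awake neighbor, during frame $f+j$. A second leader therefore requires a success among the coins of the other vertices in frames $f,\dots,f+n-2$. Given $f$ and $o$, this has probability at most $(n-1)^2a$. Whether the leader is unique depends only on the waking coins, so conditioning on it does not affect the weights or the other coins.

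Suppose that $o$ is the only leader, and let $h\le n-1$ be its eccentricity. A vertex at distance $j$ wakes at the end of frame $f+j$ and takes the label $j\bmod3$. Its parents are then exactly its neighbors at distance $j-1$, and its children are those at distance $j+1$.

We use induction on the round $t$. Now let $f$ be the frame at whose end $o$ enters round $t$. If $t>1$, the induction hypothesis is that all vertices have completed round $t-1$ before frame $f$. By R1 or R3, a vertex at distance $j$ enters round $t$ at the end of frame $f+j$, with the leader's bit $b$.

No follower enters round $t+1$ before one of its parents does, so the leader is the first to enter it. No vertex completes before its children do, and every follower has a parent, so the leader is the last to complete round $t$. Hence the parity test in R2 succeeds exactly when all neighbors are in round $t$, and the stored bit $c_v$ is correct. The leader's echo is the maximum of all signals. By downward induction on $j$, a vertex at distance $j$ completes by the end of frame $f+2h+1-j$. The leader therefore enters round $t+1$ by the end of frame $f+2n$, which completes the induction.

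In the final round, a vertex at distance $j$ uses the symbols it hears only up to frame $f+j$. Its neighbors are at distance at least $j-1$, so they transmit correctly through that frame. Thus stopping disturbs no vertex that is still working.

Finally, for $t>1$, the bit $Y_v$ comes from frame $f+j$, at the stage named by the completed symbol of $v$ from round $t-1$. That stage is determined before frame $f$, and the coins of round $t$ do not affect it. The last assertion follows. ∎

In a lottery, an *outcome* $i$ is a possible volunteer, together with its side in the case of a vote. Let $\gamma_i$ be the probability that this volunteering occurs in a given round, and let $\Gamma=\sum_i\gamma_i$. In a draw, $\gamma_i=a$. In a vote, $\gamma_i=a\theta_v/2$ for a vertex $v$ and a side that contains it.

An *ideal* lottery has exactly one volunteer and gives outcome $i$ with probability $\gamma_i/\Gamma$. In particular, $S$ wins an ideal vote with probability $\theta(S)/(\theta(S)+\theta(T))$.

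**Lemma 2.** *Suppose that the leader is unique and $na\le1/2$. Given the history before a lottery, its expected length is at most $2/\Gamma$ rounds, and it ends with $i$ as the only volunteer with probability at least $(1-na)\gamma_i/\Gamma$.*

*Proof.* A vertex can volunteer only if its own fresh coin of bias $a$ succeeds. In any round, given the past, $i$ therefore occurs alone with probability at least $\gamma_i(1-a)^{n-1}\ge(1-na)\gamma_i$. So the round ends the lottery with probability between $\Gamma/2$ and $\Gamma$. This proves the first assertion.

Let $p_t$ be the probability that the lottery reaches its $t$-th round. Since it ends almost surely, $\Gamma\sum_tp_t\ge1$. The probability that it ends with $i$ alone is at least $(1-na)\gamma_i\sum_tp_t$, and the second assertion follows. ∎

**Lemma 3.** *The value (2) lies in $\{0,\dots,M\}$. It equals $0$ exactly when all digits are $0$, and it equals $M$ exactly when all digits are $d-1$. Suppose that it lies strictly between these ends and that each draw has one volunteer. Then Increment raises it by one and Decrement lowers it by one. Each uses at most one draw and $O(d)$ other rounds.*

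*Proof.* We use the identity
$$\sum_{i=1}^{s}\binom{j+i-1}{i}=\binom{j+s}{s}-1\qquad(j\ge0,\ s\ge1). \tag{3}$$
The $i$-th term of $R$ vanishes at $e_i=0$ and is strictly increasing in $e_i$. The statements about the range follow from (3) with $j=d-1$ and $s=n-1$.

Identity (3) also shows that the replacement
$$(\underbrace{j,\dots,j}_{s})\ \longrightarrow\ (\underbrace{0,\dots,0}_{s-1},\,j+1) \tag{4}$$
of the first $s$ sorted digits raises $R$ by exactly one, provided that all remaining digits exceed $j$.

Line 1 of each procedure is clearly correct. Suppose that Increment passes line 1. Then $x_o=d-1$, and the least follower digit $j$ is at most $d-2$, because the value is below $M$. Line 2 subtracts $j$ from each follower and leaves $x_o=j$. So $U$ consists of the followers that originally held $j$. Line 4 restores all followers outside $U\setminus\{u\}$ and leaves $x_o=0$, and line 5 gives $x_u=j+1$. This is (4) with $s=|U|$. The value changes from $d-1+dR$ to $d(R+1)$.

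Suppose that Decrement passes line 1. Then $x_o=0$, and some follower has a positive digit. Let $j$ be the least positive follower digit. Line 2 subtracts $j$ from the followers outside $Z$ and leaves $x_o=j$. Line 4 restores the followers outside $Z\cup\{u\}$ and gives the digit $j-1$ to each member of $Z\cup\{u\}$. This is the reverse of (4), with $j-1$ in place of $j$ and $s=|Z|+1$. After line 5, the value has changed from $dR$ to $d-1+d(R-1)$.

Each loop has at most $d-1$ iterations, which gives the bound on the rounds. ∎

The *ideal run* is the execution of the program with one leader and ideal lotteries. Define a probability distribution on $\mathcal W$ by
$$\pi(S)=\frac{\theta(S)^{-K}}{\sum_{T\in\mathcal W}\theta(T)^{-K}}. \tag{5}$$

**Lemma 4.** *The ideal run stops almost surely, and its expected number of lotteries is at most $4M/\sqrt a$. The distribution of its final set is within total variation distance $2^nM\sqrt a$ of $\pi$.*

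*Proof.* Fix $S,T\in\mathcal W$, and put $r=\theta(T)/\theta(S)$ and $s_i=1+r+\dots+r^{i-1}$. By Lemma 3, the counter in Step 3 is a simple random walk. It starts at 1, moves up with probability $1/(1+r)$, and stops at $0$ or $M$. By the gambler's ruin formula, it reaches $M$ with probability
$$\alpha(S,T)=\frac1{s_M}=\frac{\theta(S)^K}{\sum_{j=0}^K\theta(S)^{K-j}\theta(T)^j}. \tag{6}$$

Let $\tau$ be the number of moves. If $r=1$, then $E[\tau]=M-1$. Otherwise, Wald's identity gives $M/s_M-1=E[\tau](1-r)/(1+r)$. Since $M-s_M=(1-r)\sum_{i=1}^{M-1}s_i$, we obtain
$$E[\tau]=\sum_{i=1}^{M-1}\frac{s_i+rs_i}{s_M}\le2M .$$
Each move uses at most two lotteries, and the number $J$ of epochs is geometric with mean $1/\sqrt a$. This proves the first assertion.

From epoch to epoch, $S$ is a Markov chain on $\mathcal W$, and $J$ is independent of this chain. For $T\ne S$, the transition probability is $2^{-n}\alpha(S,T)$. The last denominator in (6) is symmetric in $S$ and $T$. Hence $\pi(S)\alpha(S,T)=\pi(T)\alpha(T,S)$, and $\pi$ is stationary.

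Let $S^\circ$ minimize $\theta$ over $\mathcal W$, and put $\kappa=2^{-n}/M$. By (6), $\alpha(S,S^\circ)\ge1/M$ for every $S$. Thus every state, including $S^\circ$ itself, leads to $S^\circ$ in one epoch with probability at least $\kappa$. Coupling with a stationary copy shows that the distance from $\pi$ after $j$ epochs is at most $(1-\kappa)^j$. The final distance is therefore at most
$$E[(1-\kappa)^J]\le\sqrt a\sum_{j\ge1}(1-\kappa)^j\le\sqrt a/\kappa .\qquad∎$$

**Theorem 2.** *For every stochastic graph, all $a\in(0,1)$ and $d\ge2$, and every family $\mathcal F\subseteq\mathcal W$,*
$$\big|\operatorname{Prob}[\mathcal A(a,d)\text{ settles on a member of }\mathcal F]-\pi(\mathcal F)\big|\le2^{n+2}M\sqrt a .$$

*Proof.* If $na>1/2$, the right-hand side exceeds 1. Assume that $na\le1/2$, and condition on the leader being unique.

By Lemma 2, we can use auxiliary randomness to mark each lottery as *clean* or *unclean*, with the following two properties. A clean lottery has one volunteer. Given the past, a lottery is clean and has outcome $i$ with probability exactly $(1-na)\gamma_i/\Gamma$.

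Construct a second run that copies the real one up to the first unclean lottery. It replaces that lottery by an ideal one and continues ideally, with fresh randomness. Each of its lotteries has the ideal conditional distribution, so it is an ideal run. Each lottery begun while the runs are still coupled is unclean with conditional probability $na$. By Lemma 4, the runs therefore separate with probability at most $na\cdot4M/\sqrt a$. If they do not separate, the network settles on the final set of the ideal run.

Adding the errors of Lemmas 1 and 4 gives the bound
$$n^2a+4nM\sqrt a+2^nM\sqrt a .$$
This is at most $2^{n+2}M\sqrt a$, because $n^2\le3\cdot2^n\le2^nM$ and $4n\le2^{n+1}$. ∎

*Proof of Theorem 1.* By monotone convergence, $\theta_v/a=E[\min(X_v(1),1/a)]\to\mu_v$ as $a\to0$. Fix an MWCDS $S^*$. Since $\mathcal W$ is finite, there is $\eta>1$ such that, for all small $a$, every WCDS $S$ that is not an MWCDS satisfies $\theta(S)\ge\eta\,\theta(S^*)$. By (5) and Theorem 2, the probability of not settling on an MWCDS is then at most
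$$2^n\eta^{-K}+2^{n+2}M\sqrt a\ \le\ 2^n\eta^{\,2-d(a)^2}+2^{n+2}d(a)^n\sqrt a .$$
Both terms tend to zero by the assumptions on $d(a)$. As noted in Sec. 2.3, settling on an MWCDS gives $q(k)=1$ for all large $k$. ∎

**Theorem 3.** *Consider a stochastic graph with weights in $[0,1]$, and let $\rho>1$ and $\varepsilon\in(0,1)$. If*
$$K\ln\rho\ge\ln\frac{2^{n+1}}{\varepsilon}\qquad\text{and}\qquad a\le\Big(\frac{\varepsilon}{2^{n+3}M}\Big)^2, \tag{7}$$
*then $\mathcal A(a,d)$ settles on a $\rho$-good WCDS with probability at least $1-\varepsilon$.*

*Proof.* Here $\theta(S)=a\mu(S)$. The WCDSs that are not $\rho$-good therefore have total mass at most $2^n\rho^{-K}\le\varepsilon/2$ under $\pi$. The error in Theorem 2 is also at most $\varepsilon/2$. ∎

The same coupling bounds the time under the assumptions of Theorem 3. The first vertex wakes after at most $1/a$ frames on average. A test in Step 2 takes $O(n)$ rounds. By Lemma 2, a lottery takes $O(a^{-2}(1+1/\mu^*))$ rounds on average. Also $n,d\le M\le1/a$. Lemmas 1, 3 and 4 then bound the expected number of stages until the program stops or finishes an unclean lottery by $O(nMa^{-5/2}(1+1/\mu^*))$. By Markov's inequality, with probability at least $1-2\varepsilon$ the network settles on a $\rho$-good WCDS within $1/\varepsilon$ times this bound.

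**Corollary 1.** *For every $n\ge2$, there is a rate $a$ such that $\mathcal A(a,3)$ settles on a $(1+2/n)$-good WCDS with probability at least $1-2^{-n}$, on every $n$-vertex stochastic graph with weights in $[0,1]$. This automaton has at most $3C_0$ states, whatever the value of $n$.*

*Proof.* For $d=3$, we have $K=3n(n+1)/2-2$. Since $\ln(1+2/n)\ge2/(n+1)$, it follows that $K\ln(1+2/n)\ge3n-4/3\ge(2n+1)\ln2$. Apply Theorem 3 with $\varepsilon=2^{-n}$. ∎

## 5. Optimality Results

In this section, the proposed automaton is compared with all other local automata. Let $m^*(n,\rho,\varepsilon)$ be the least number of states of a local automaton that settles on a $\rho$-good WCDS with probability at least $1-\varepsilon$, on every $n$-vertex stochastic graph with weights in $[0,1]$. The automaton may depend on $n$, $\rho$ and $\varepsilon$. Let
$$B(m)=\binom{n+m-1}{n}$$
be the number of multisets of $n$ states chosen from $m$.

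**Theorem 4.** *Let $n\ge2$, $\rho>1$ and $0<\varepsilon\le1/3$. Put $L=\ln(1/\varepsilon)/\ln\rho$, and let $m_0$ be the least positive integer with $B(m_0)\ge L$. Then*
$$m_0/16\ \le\ m^*(n,\rho,\varepsilon)\ \le\ 4C_0m_0 .$$
*The upper bound is achieved by $\mathcal A(a,4m_0)$ with any rate satisfying (7).*

The lower bound applies the likelihood-ratio principle of Hellman and Cover [9] after identifying configurations that differ by a symmetry. We need the following known result and one elementary lemma.

**Theorem 5** (Markov chain tree theorem [20]). *Let $P$ be a finite stochastic matrix, not necessarily irreducible, and let $\bar P=\lim_{k\to\infty}k^{-1}\sum_{t<k}P^t$. In the digraph of positive off-diagonal entries of $P$, consider the spanning forests whose arcs point toward their roots. Let $\Phi$ consist of those with the largest number of arcs, and let $\Phi_{ij}\subseteq\Phi$ consist of those in which $i$ lies in a tree rooted at $j$. Then $\bar P_{ij}=w(\Phi_{ij})/w(\Phi)$, where $w$ sums, over the forests, the product of their arc probabilities.*

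Suppose that two stochastic matrices on $N$ states satisfy $\lambda^{-1}P\le P'\le\lambda P$ entrywise. They then have the same forests, each with fewer than $N$ arcs. Theorem 5 gives
$$\bar P'_{ij}\ge\lambda^{-2N}\bar P_{ij}\qquad\text{for all }i,j. \tag{8}$$

**Lemma 5.** *For every $m\ge1$, $B(2m)\ge(n+1)B(m)$.*

*Proof.* We have
$$\frac{B(2m)}{B(m)}=\prod_{i=0}^{n-1}\frac{2m+i}{m+i}\ge\prod_{i=0}^{n-1}\frac{2+i}{1+i}=n+1.\qquad∎$$

*Proof of Theorem 4.* For the upper bound, take $d=4m_0$. By (1), $K+2=B(d)\,nd/(n+d-1)\ge B(d)$. Lemma 5 and $B(m_0)\ge1$ give
$$K\ge(n+1)^2B(m_0)-2\ge(n+2)B(m_0)\ge(n+2)L .$$
Since $1/\varepsilon>2$, it follows that $K\ln\rho\ge\ln(2^{n+1}/\varepsilon)$, and Theorem 3 applies.

For the lower bound, take any $m$-state automaton with the required property. Run it on the complete graph on $v_1,\dots,v_n$, with independent weights in $\{0,1\}$. In the first instance, $v_1$ has mean $1/(1+\rho)$ and every other vertex has mean $\rho/(1+\rho)$. The second instance exchanges the roles of $v_1$ and $v_2$. The only $\rho$-good WCDS is $\{v_1\}$ in the first instance and $\{v_2\}$ in the second.

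In both instances, the dynamics are invariant under permutations of $v_3,\dots,v_n$. Hence the state of $v_1$, the state of $v_2$ and the multiset of the remaining states together form a Markov chain. Each multiset of $n$ states gives at most $n^2$ such triples, so this chain has $N\le n^2B(m)$ states.

A transition probability of the chain is the expectation of a nonnegative function of the weight vector, and this function is the same in both instances. The probabilities of any weight vector in the two instances differ by a factor of at most $\rho^2$. Thus (8) holds with $\lambda=\rho^2$.

The chain starts from the same state in both instances, and its state determines whether $D_k=\{v_1\}$. The long-run average probability of this event is at least $1-\varepsilon$ in the first instance and at most $\varepsilon$ in the second. Therefore
$$\varepsilon\ge\rho^{-4N}(1-\varepsilon).$$
Since $1-\varepsilon\ge\sqrt\varepsilon$ for $\varepsilon\le1/3$, we obtain
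$$L\le8N\le8n^2B(m)\le(n+1)^4B(m)\le B(16m).$$
Hence $m_0\le16m$. ∎

Theorem 4 determines the memory of a vertex to within an absolute constant number of bits. Three cases illustrate it.

- If $L$ is at most a fixed power of $n$, a bounded number of states suffices.
- If $L=2^n$, then $\Theta(n)$ states are necessary and sufficient, although two states per vertex would already give $2^n$ configurations.
- If $n$ and $\rho$ are fixed and $\varepsilon\to0$, the number of states has order $(\ln(1/\varepsilon))^{1/n}$.

The lower bound uses only two instances for each $n$ and $\rho$. So no family of local automata with a bounded number of states is ε-optimal on all stochastic graphs, and the condition $d(a)\to\infty$ in Theorem 1 is necessary. The next theorem shows that $a^*$ cannot be independent of the graph either.

**Theorem 6.** *For even $n$, let $P_n$ be the path $v_1,\dots,v_n$ with independent weights in $\{0,1\}$, of mean $3/4$ at odd positions and $1/4$ at even positions. For every local automaton, the infimum over even $n$ of the probability of settling on the MWCDS of $P_n$ is zero.*

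*Proof.* The WCDSs of a path are its vertex covers. Each contains an endpoint of every edge $v_{2i-1}v_{2i}$, so the even positions form the unique MWCDS.

We may assume that the automaton succeeds on $P_2$ with positive probability. Then some trajectory of positive probability, with $t\ge1$ transitions, brings $v_2$ to a state from which it almost surely remains a dominator. A dominator observes only its own weight, and both weight values have positive probability. This state therefore makes any vertex of any $P_n$ a permanent dominator.

Fix an odd $i$ with $t<i\le n-t$. Let the odd vertices within distance $t$ of $v_i$ play the role of $v_2$, and the even ones the role of $v_1$. Consider the event that, during the first $t$ stages, each of them receives weights and coins that produce the transitions of its role in the chosen trajectory. Its probability is at least some $\delta>0$ that does not depend on $i$ or $n$.

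On this event, induction on $k$ shows that the vertices within distance $t-k$ of $v_i$ follow their roles for $k$ transitions. So $v_i$ becomes a permanent dominator, and the automaton fails. The events for disjoint windows are independent, and the number of disjoint windows tends to infinity with $n$. ∎

On $P_n$, every other WCDS has at least $1+4/n$ times the minimum expected weight. Corollary 1 therefore finds the exact optimum on these paths with a constant number of states, once the rate is allowed to depend on $n$.

## 6. Conclusion

In this paper, ε-optimality for the stochastic MWCDS problem was obtained with identical, synchronous, finite automata that observe only their own weights and whether they are dominated. The weights need only be nonnegative, independent and identically distributed over time, and of finite positive mean. For weights in $[0,1]$ and error at most $1/3$, the number of states was shown to be optimal up to an absolute constant factor in the worst case over $n$-vertex graphs. We have not determined the optimal memory for each individual graph, or the best running time that is possible with optimal memory.

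## Appendix A: A Counterexample for Algorithm 1 of Ref. 3

That algorithm rewards the chosen actions when the average observed weight of the constructed WCDS is below a threshold, and otherwise leaves the action probabilities unchanged. The threshold starts at $n$. Afterwards it is the mean, over the WCDSs, of their average observed weights (Eq. (6) of Ref. 3).

Take a single edge $v_1v_2$ with constant weights 10 and 11, and initial action probabilities $1/2$. The WCDSs are $\{v_1\}$, $\{v_2\}$ and $\{v_1,v_2\}$, of weights 10, 11 and 21. Each is constructed with probability $1/3$ until the first reward.

Suppose that the first three stages construct them in this order. The thresholds used are $2$, $10/3$ and $7$ if unseen sets count as zero, and $2$, $10$ and $10.5$ if unseen sets are omitted. In either case no reward occurs, so this event has probability $1/27$.

From then on the threshold is 14. Both singletons are always rewarded, and the pair never is. The remaining process is thus symmetric under the exchange of $v_1$ and $v_2$, and it converges to $\{v_1\}$ with conditional probability at most $1/2$. The probability of convergence to the MWCDS is therefore at most $53/54$ for every learning rate.

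## References

1. J. E. Dunbar, J. W. Grossman, J. H. Hattingh, S. T. Hedetniemi and A. A. McRae, On weakly connected domination in graphs, *Discrete Math.* 167/168 (1997).
2. Y. P. Chen and A. L. Liestman, Approximating minimum size weakly-connected dominating sets for clustering mobile ad hoc networks, *Proc. MobiHoc* (2002).
3. J. Akbari Torkestani and M. R. Meybodi, Learning automata-based algorithms for finding minimum weakly connected dominating set in stochastic graphs, *Int. J. Uncertain. Fuzziness Knowl.-Based Syst.* 18 (2010).
4. M. A. L. Thathachar and V. V. Phansalkar, Learning the global maximum with parameterized learning automata, *IEEE Trans. Neural Netw.* 6 (1995).
5. L. Chen, A. Gupta, J. Li, M. Qiao and R. Wang, Nearly optimal sampling algorithms for combinatorial pure exploration, *Proc. COLT* (2017).
6. J. R. Marden, H. P. Young and L. Y. Pao, Achieving Pareto optimality through distributed learning, *SIAM J. Control Optim.* 52 (2014).
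7. S. T. Kiremitci and M. O. Sayin, Decentralized optimal equilibrium learning over dynamic networks, arXiv:2609.17601.
8. M. L. Tsetlin, On the behavior of finite automata in random media, *Avtomat. i Telemekh.* 22 (1961).
9. M. E. Hellman and T. M. Cover, Learning with finite memory, *Ann. Math. Statist.* 41 (1970).
10. T. M. Cover and M. E. Hellman, The two-armed-bandit problem with time-invariant finite memory, *IEEE Trans. Inform. Theory* 16 (1970).
11. T. Berg, O. Ordentlich and O. Shayevitz, Statistical inference with limited memory: a survey, arXiv:2312.15225.
12. L. Su, M. Zubeldia and N. Lynch, Collaboratively learning the best option, using bounded memory, arXiv:1802.08159.
13. S. Gilbert and C. Newport, The computational power of beeps, *Proc. DISC* (2015).
14. P. Czerner, V. Fischer and R. Guttenberg, The expressive power of uniform population protocols with logarithmic space, arXiv:2408.10027.
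15. A. Cornejo and F. Kuhn, Deploying wireless networks with beeps, *Proc. DISC* (2010).
16. E. J. H. Chang, Echo algorithms: depth parallel operations on general graphs, *IEEE Trans. Softw. Eng.* 8 (1982); A. Segall, Distributed network protocols, *IEEE Trans. Inform. Theory* 29 (1983).
17. S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh, Bernoulli factories and black-box reductions in mechanism design, *Proc. STOC* (2017).
18. D. E. Knuth, *The Art of Computer Programming*, Vol. 4A, Sec. 7.2.1.3 (Addison-Wesley, 2011).
19. W. K. Hastings, Monte Carlo sampling methods using Markov chains and their applications, *Biometrika* 57 (1970).
20. F. T. Leighton and R. L. Rivest, Estimating a probability using finite memory, *IEEE Trans. Inform. Theory* 32 (1986); The Markov chain tree theorem, MIT/LCS/TM-249 (1983).
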